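\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}

\renewcommand\H{\mathcal{H}}
\newcommand\K{\mathcal{K}}
\newcommand\G{\mathcal{G}}
\newcommand\C{\mathcal{C}}
\newcommand\Z{\mathcal{Z}}
\newcommand\Conv{\mathscr{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Ball{\mathbb{B}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\cco}{\overline{co}}

\begin{document}

\title[Jump laws of sweeping processes]{The jump laws produced by sweeping processes of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

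\begin{abstract}
We determine which sweeping processes with prescribed behaviour on jumps are limits of Lipschitz sweeping processes with equibounded variation, additional space dimensions being allowed. They are exactly the time changes of a single Lipschitz process, and they are characterized by the summability of a jump cost, for which we give a time-independent formula up to an absolute constant. On bounded sets the cost is finite for every averaged map and for every nonexpansive map of the line, but it is infinite for a piecewise isometry of the plane. In every dimension greater than one, the largest cost of a $(1-\eps)$-Lipschitz self-map of the unit ball has exact order $\eps^{-1/4}$.
\end{abstract}

\maketitle

\section{Introduction}

Moreau's sweeping process \cite{Mor77} describes a point dragged by a moving convex set, and is a basic model in elastoplasticity, hysteresis and nonsmooth mechanics. Its datum is a family $\C(t)$ of nonempty closed convex subsets of a real Hilbert space $\H$. If $\C$ is Lipschitz continuous for the Hausdorff distance, each admissible initial point gives rise to exactly one Lipschitz curve $y$ with
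\begin{alignat}{2}
 & y(t)\in\C(t) &\qquad& \text{for every } t, \label{sp1}\\
 & -\dot y(t)\in N_{\C(t)}(y(t)) && \text{for a.e. } t, \label{sp2}
\end{alignat}
where $N$ denotes the exterior normal cone. Moreau also treated right continuous moving sets of bounded variation. In his theory the point is projected onto the new set at each jump.

Projection is not the only reasonable jump law. For the play operator, where $\C(t)=u(t)-\Z$, a different law is obtained by letting $u$ run along a segment across each jump \cite{Rec11,KreRec14}. This led Recupero and Santambrogio \cite{RecSan18} to the problem of finding a right continuous $y$ of bounded variation, a finite positive measure $\mu$ and $v\in L^1(\mu;\H)$ such that
\begin{alignat}{2}
 & y(t)\in\C(t) &\qquad& \text{for every } t, \label{rs1}\\
 & \D y=v\mu,\quad -v(t)\in N_{\C(t)}(y(t)) && \text{for $\mu$-a.e. } t\notin S, \label{rs2}\\
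 & y(t)=g_t(y(t-)) && \text{for every } t\in S. \label{rs3}
\end{alignat}
They proved that it is well posed whenever the maps $g_t:\C(t-)\to\C(t)$ are nonexpansive and their displacements are summable.

In this formulation the maps $g_t$ are postulated. A jump, however, is an idealization of a fast motion, and two questions arise. Does \eqref{rs1}--\eqref{rs3} describe every limit of \eqref{sp1}--\eqref{sp2} under a bound on the variation of the moving set? And which jump laws can such a fast motion produce? The second question also asks how far the reparametrization method can reach. This method reduces a discontinuous process to a Lipschitz one by filling in the jumps, and it has been carried out for the segment law \cite{Rec11} and for the projection law \cite{Rec20,Rec24}. Related notions in neighbouring theories are the graph completions of impulsive control \cite{BreRam88} and the transition costs of rate independent systems \cite{MieRosSav12}.

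We answer both questions. The answer to the first is positive under a natural compactness assumption (Theorem \ref{T:compact}). For the second we allow the fast motion to use hidden variables, that is, to take place in a Hilbert space containing $\H$. Such variables are superfluous for compact moving sets in $\ell^2$, while in finite dimension even the map $x\mapsto x/2$ of a ball needs them. Let $\Lambda(g)$ be the least length of a moving convex set that sweeps all the points $x$ simultaneously to their images $g(x)$. We prove that \eqref{rs1}--\eqref{rs3} is a limit of Lipschitz processes with equibounded variation if and only if it is a time change of one Lipschitz process, and that this happens if and only if
\[
 \sum_{t\in S}\Lambda(g_t)<\infty
\]
(Theorem \ref{T:closure}). We then compute $\Lambda(g)$, up to an absolute constant, by a problem in which time no longer appears (Theorem \ref{T:static}).

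On bounded sets the cost is finite for every averaged map, hence for every resolvent of a maximal monotone operator, and for every nonexpansive map of the line (Theorem \ref{T:upper}). One might therefore expect it to be always finite. This is false: there is a nonexpansive map of thirteen points of the plane which no sweeping process of bounded length can produce, even in the limit and with infinitely many hidden variables (Theorem \ref{T:lower}). The obstruction has a precise size. If $\Ball$ is the closed unit ball of $\H$ and $\dim\H\ge2$, then for small $\eps>0$
\begin{equation}\label{sharp}
 c\,\eps^{-1/4}\le\sup\{\Lambda(g)\ :\ g:\Ball\to\Ball,\ \Lip(g)\le1-\eps\}\le30\,\eps^{-1/4},
\end{equation}
where $c>0$ is an absolute constant.

The closest results we know come from approximation theory. Goujon \cite{Gou26} approximates any nonexpansive map between Euclidean spaces, on compact sets, by compositions of half-space projections and nonexpansive affine maps in higher dimension. Murari, Furuya and Sch\"onlieb \cite{MurFurSch26} give another construction, with bounds on width and depth. These works do not control the distance travelled by the points, which is the quantity that matters in the $BV$ theory. Like \cite{Gou26}, we use the ``leapfrog'' rotation of discrete geometry \cite{Ale85,BezCon02}. The use of a quadratic coordinate in Lemma \ref{L:lift} is related to the epigraph construction of \cite{Gou26} and to the perturbation map of \cite{ConGorThe}. Our counterexample rests on a rigidity argument in two stages, in the spirit of \cite{ConGor}. Each stage loses a square root, as in Sturm's error bounds for linear matrix inequalities \cite{Stu00}.

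Section \ref{S:prel} fixes the notation and Section \ref{S:main} contains the statements, which are proved in Section \ref{S:proofs}. Section \ref{S:appl} deals with restitution laws, with the play operator, and with the need for hidden variables in finite dimension.

\section{Preliminaries}\label{S:prel}

\subsection{Notation}
All Hilbert spaces are real, and their norms are denoted by $|\cdot|$. An \emph{extension} of $\H$ is a Hilbert space $\K$ containing $\H$ as a closed subspace. Any family of extensions can be placed in a single one by taking the orthogonal sum of the complements of $\H$. The family $\Conv_\K$ of nonempty closed convex subsets of $\K$ is complete for the extended Hausdorff distance $d_H$. We write $\V(\C,J)$ for the variation of $\C$ on an interval $J$, $BV^r$ for right continuous maps of bounded variation, $\D y$ for the differential measure of $y$, and $\cco$ for the closed convex hull.

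When two points $x,x'$ in the domain of a map $f$ are understood, we set
\[
 \Delta f:=f(x')-f(x),\qquad \bar f:=\tfrac12(f(x)+f(x')).
\]
A formula containing these symbols is meant to hold for all pairs $x\ne x'$.

\subsection{Lipschitz sweeping processes}
Let $\C:J\to\Conv_\K$ be Lipschitz. By \cite{Mor77}, for $s\in J$ and $x\in\C(s)$ there is a unique Lipschitz solution $y(t)=\Phi(t,s)x$, $t\ge s$, of \eqref{sp1}--\eqref{sp2} with $y(s)=x$. The maps $\Phi(t,s)$, which form the \emph{flow} of $\C$, are nonexpansive. The problem is invariant under nondecreasing Lipschitz changes of time, and on every interval the variation of $y$ is at most that of $\C$. With $V:=\V(\C,[s,t])$ we have
\begin{equation}\label{basic}
 |y(t)-y(s)|\le V,\qquad \ip{y(t)-y(s)}{z-y(s)}\ge-2V^2\quad\forall z\in\C(s).
\end{equation}
To get the second inequality, test \eqref{sp2} at time $\tau\in[s,t]$ with $\Proj_{\C(\tau)}z$. This gives $\ip{\dot y(\tau)}{z-y(s)}\ge-2V|\dot y(\tau)|$, which we integrate.

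We extend every flow map to the whole space by $\Phi(t,s)x:=\Phi(t,s)\Proj_{\C(s)}x$. A nondecreasing function $\ell$ \emph{controls} a flow if $|\Phi(t,s)x-x|\le\ell(t)-\ell(s)$ for all $s\le t$ and $x\in\C(s)$. In that case the identity $\Phi(t,s)=\Phi(t,t')\Phi(t',s')\Phi(s',s)$ yields, for $s\le s'\le t'\le t$ and every $x$,
\begin{equation}\label{stab}
 |\Phi(t,s)x-\Phi(t',s')x|\le d(x,\C(s))+\ell(s')-\ell(s)+\ell(t)-\ell(t').
\end{equation}

\subsection{Processes with prescribed jumps}
We fix a bounded open interval $I=\,]a,b[$. Data on a compact interval are covered by prolonging them as constants. A \emph{process with prescribed jumps} consists of $\C\in BV^r(I;\Conv_\H)$, a countable set $S\subseteq I$ containing the discontinuities of $\C$, and nonexpansive maps $g_t:\C(t-)\to\C(t)$, $t\in S$, such that
\begin{equation}\label{RSsum}
 \sum_{t\in S}\|g_t-\Id\|_\infty<\infty .
\end{equation}

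\begin{Thm}[{\cite[Theorem 3.1]{RecSan18}}]\label{T:RS}
For every $s\in I$ and $x\in\C(s)$, problem \eqref{rs1}--\eqref{rs3}, with $S$ replaced by $S\,\cap\,]s,b[$, has a unique solution $y(t)=\Phi(t,s)x$ on $[s,b[$ with $y(s)=x$. The maps $\Phi(t,s)$ are nonexpansive, and this flow is controlled by
$t\mapsto\V(\C,]a,t])+\sum_{r\in S,\,r\le t}\|g_r-\Id\|_\infty$.
\end{Thm}

\section{Main results}\label{S:main}

\begin{Def}
Let $\K$ be an extension of $\H$, and let $\C_k:I\to\Conv_\K$, $k\ge1$, be Lipschitz, with flows $\Phi_k$. We say that $(\C_k)$ \emph{approximates the moving set} $\C$ if $\sup_k\V(\C_k,I)<\infty$ and $d_H(\C_k(t),\C(t))\to0$ for all $t$ outside a countable set. It \emph{approximates the process} $(\C,(g_t))$ if, in addition, $\Phi_k(t,s)x\to\Phi(t,s)x$ for all $s\le t$ outside a countable set and all $x\in\C(s)$.
\end{Def}

\begin{Def}
Let $\varnothing\ne X\subseteq\H$. The \emph{cost} $\Lambda(g)\in[0,\infty]$ of a map $g:X\to\H$ is the infimum of the numbers $L\ge0$ for which there are an extension $\K$ and a $1$-Lipschitz $\C:[0,L]\to\Conv_\K$ such that $X\subseteq\C(0)$ and $\Phi(L,0)=g$ on $X$.
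\end{Def}

A map of finite cost is nonexpansive and satisfies $\|g-\Id\|_\infty\le\Lambda(g)$. The first two theorems describe the limits of Lipschitz sweeping processes.

\begin{Thm}\label{T:compact}
Assume that $\C\in BV^r(I;\Conv_\H)$ has boundedly compact values. Then every sequence approximating the moving set $\C$ has a subsequence which approximates a process with prescribed jumps $(\C,(g_t))$.
\end{Thm}

\begin{Thm}\label{T:closure}
For any process with prescribed jumps the following are equivalent.
\begin{itemize}
\item[(i)] The process is approximated by a sequence of Lipschitz moving sets in some extension $\K$ of $\H$.
\item[(ii)] There are an extension $\K$, a compact interval $J$, a $1$-Lipschitz $\widehat\C:J\to\Conv_\K$ with flow $\widehat\Phi$, and a nondecreasing right continuous $\ell:I\to J$, such that $\C=\widehat\C\circ\ell$ and
\[
 \Phi(t,s)x=\widehat\Phi(\ell(t),\ell(s))x\qquad\forall s\le t,\ \forall x\in\C(s).
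\]
\item[(iii)] $\sum_{t\in S}\Lambda(g_t)<\infty$.
\end{itemize}
If $\H$ is separable and infinite dimensional and $\C$ has compact values, then one can take $\K=\H$ in \textup{(i)}.
\end{Thm}

The next theorem characterizes the maps of finite cost: they are the shadows on $\H$ of a single bounce on a \emph{fixed} convex set.

\begin{Def}
A \emph{bounce} for $g:X\to\H$ consists of an extension $\K$, with orthogonal projection $P$ onto $\H$, a set $\Z\in\Conv_\K$, a map $h:X\to\Z$, and vectors $\nu_0(x),\nu_1(x)\in N_\Z(h(x))$, $x\in X$, such that
\begin{alignat}{2}
 x&=P(h(x)+\nu_0(x)),&\qquad |\Delta x|^2&=|\Delta h|^2+2\ip{\Delta\nu_0}{\Delta h},\label{b0}\\
 g(x)&=P(h(x)-\nu_1(x)),&\qquad |\Delta g|^2&=|\Delta h|^2-2\ip{\Delta\nu_1}{\Delta h}.\label{b1}
\end{alignat}
We denote by $\sigma(g)\in[0,\infty]$ the infimum of $\max\{\|\nu_0\|_\infty,\|\nu_1\|_\infty\}$ over all bounces.
\end{Def}

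\begin{Thm}\label{T:static}
For every $g:X\to\H$ we have $\sigma(g)\le\Lambda(g)\le4\pi\sigma(g)$. Moreover $\Lambda(g)$ is attained when it is finite, and it is the supremum of $\Lambda(g|_F)$ over the finite sets $F\subseteq X$.
\end{Thm}

One can always take $\Z=\cco h(X)$. For finite $X$ all the conditions are then linear in the Gram matrix of the vectors $h(x)$, $\nu_i(x)$ and of an orthonormal basis of the span of $X\cup g(X)$. Thus $\sigma(g)^2$ is the value of a semidefinite program.

The cost is invariant under translations of the space and homogeneous under dilations, so on bounded sets it suffices to estimate it for maps of the unit ball.

\begin{Thm}\label{T:upper}
Assume that $X\subseteq\Ball$, that $g:X\to\Ball$ is nonexpansive, and that $0<\eps<1$.
\begin{itemize}
\item[(a)] If $\Lip(g)\le1-\eps$, then $\Lambda(g)\le30\,\eps^{-1/4}$.
\item[(b)] If $g$ is averaged, $g=\eps\Id+(1-\eps)R$ with $R:X\to\H$ nonexpansive, then $\Lambda(g)\le84\,\eps^{-1/2}$.
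\item[(c)] If $\dim\H=1$, then $\Lambda(g)\le168$.
\end{itemize}
\end{Thm}

\begin{Thm}\label{T:lower}
Assume that $\dim\H\ge2$, let $u_1,u_2,u_3\in\H$ be unit vectors with sum zero, and set
\[
 f(p):=\max\{0,\ip{u_1}{p}-1,\ip{u_2}{p}-1,\ip{u_3}{p}-1\},\qquad R:=2(\Id+\partial f)^{-1}-\Id .
\]
There are a set $F\subseteq9\Ball$ of thirteen points and an absolute constant $c>0$ such that, for $0<\eps\le c$,
\[
 g:F\to\H,\quad\max_F|g-R|\le\eps\qquad\Longrightarrow\qquad\Lambda(g)\ge c\,\eps^{-1/4}.
\]
In particular $\Lambda(R|_F)=\infty$.
\end{Thm}

The map $R$ is nonexpansive, fixes the origin, and is a piecewise isometry because $f$ is polyhedral. Hence $g_*(x):=R(9x)/9$ maps $\Ball$ into itself. It is an admissible jump law in Theorem \ref{T:RS}, but by Theorem \ref{T:closure} no process containing it can be approximated. Applying Theorem \ref{T:lower} to $(1-\eps)R$ and using Theorem \ref{T:upper}(a), we obtain \eqref{sharp}. We do not know whether the exponent in Theorem \ref{T:upper}(b) is optimal.

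\section{Proofs}\label{S:proofs}

We first eliminate the moving set from the problem. Several points are swept by one convex set precisely when none of them has a velocity pointing away from another.

\begin{Lem}\label{L:motion}
Let $X$ be a nonempty set and let $y(\cdot,x):[0,L]\to\K$, $x\in X$, be $1$-Lipschitz curves. The following are equivalent.
\begin{itemize}
\item[(M1)] All the curves solve the sweeping process driven by one $1$-Lipschitz moving set.
\item[(M2)] $\ip{y(t,x)-y(s,x)}{y(s,x')-y(s,x)}\ge-2(t-s)^2$ for all $s<t$ and $x,x'\in X$.
\item[(M3)] For every $x$ and a.e. $t$ we have $\ip{\dot y(t,x)}{y(t,x')-y(t,x)}\ge0$ for all $x'\in X$.
\end{itemize}
In \textup{(M1)} one can take the moving set $\cco y(t,X)$.
\end{Lem}

\begin{proof}
(M1) implies (M2) by \eqref{basic}. Dividing (M2) by $t-s$ and letting $t\downarrow s$ we get (M3). Finally $t\mapsto\cco y(t,X)$ is $1$-Lipschitz, and (M3) says that $-\dot y(t,x)$ is normal to this set at $y(t,x)$.
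\end{proof}

We call such a family a \emph{motion of length $L$} from $y(0,\cdot)$ to $y(L,\cdot)$. Thus $\Lambda(g)$ is the infimum of the lengths of the motions from $\Id$ to $g$. Motions can be concatenated. Curves satisfying (M3) with speed at most $M$ on an interval of length $T$ become, after rescaling time, a motion of length $MT$. We shall also use the following construction from \cite{Rec20}:
\begin{equation}\label{proj}
\begin{gathered}
 \text{if $B\in\Conv_\K$ and $d(f(x),B)\le L$ for all $x$,}\\
 \text{then there is a motion of length $L$ from $f$ to $\Proj_B\circ f$.}
\end{gathered}
\end{equation}
It is driven by $\{z:d(z,B)\le L-t\}$. Each point rests until the boundary reaches it, and then goes straight to its projection with unit speed.

\begin{Lem}\label{L:lsc}
Let $g:X\to\H$, and let $(y_k)$ be a net of motions in extensions $\K_k$, with lengths $L_k\to L<\infty$. Assume that for every $x\in X$ the curve $y_k(\cdot,x)$ is eventually defined, and that $|y_k(0,x)-x|\to0$ and $|y_k(L_k,x)-g(x)|\to0$. Then there is a motion of length $L$ from $\Id$ to $g$.
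\end{Lem}

\begin{proof}
Prolong the curves as constants after time $L_k$. Take an ultrafilter containing the tails of the index set, and let $\K$ be the corresponding ultraproduct of the spaces $\K_k$. It is a Hilbert space which contains $\H$ as the classes of constant families. The family $(y_k(t,x))_k$ is eventually bounded, so it defines a point $y(t,x)\in\K$. The Lipschitz bound and (M2) pass to the limit, and $y(0,x)=x$, $y(L,x)=g(x)$.
\end{proof}

The next lemma allows us to recognize solutions of \eqref{rs2}.

\begin{Lem}\label{L:recog}
Let $\ell:[s,b[\,\to\R$ be bounded, nondecreasing and right continuous. Assume that $y(t)\in\C(t)$ on $[s,b[$ and that, for all $t_1<t_2$ and $z\in\C(t_1)$,
\begin{equation}\label{recog}
\begin{gathered}
 |y(t_2)-y(t_1)|\le\ell(t_2)-\ell(t_1),\\
 \ip{y(t_2)-y(t_1)}{z-y(t_1)}\ge-2(\ell(t_2)-\ell(t_1))^2 .
\end{gathered}
\end{equation}
Then $\D y=v\D\ell$, with $-v(t)\in N_{\C(t)}(y(t))$ for $\D\ell$-a.e. continuity point $t$ of $\ell$.
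\end{Lem}

\begin{proof}
The first inequality gives $y\in BV^r$ and $|\D y|\le\D\ell$, so the density $v$ exists. By the differentiation theorem for measures on the line (see \cite{MorVal87}), for $\D\ell$-a.e. $t$ it is the limit of $\D y([t,\tau])/\D\ell([t,\tau])$ as $\tau\downarrow t$. If $\ell$ is continuous at $t$, this quotient is $(y(\tau)-y(t))/(\ell(\tau)-\ell(t))$. The second inequality then gives $\ip{v(t)}{z-y(t)}\ge0$ for all $z\in\C(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:compact}]
By Helly's theorem we may assume that the functions $\ell_k(t):=\V(\C_k,]a,t])$ converge pointwise. Let $\ell$ be the right continuous version of the limit, let $S$ be its jump set, and let $T$ be the set of $t\in I\setminus S$ for which $\C_k(t)\to\C(t)$. Then $I\setminus T$ is countable and $\ell_k\to\ell$ on $T$. The inequality $d_H(\C(s),\C(t))\le\ell(t)-\ell(s)$ holds for $s\le t$ in $T$, hence in $I$ by right continuity. So $S$ contains the discontinuities of $\C$.

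For $s\le t$ in $T$ and $x\in\C(s)$, the sequence $\Phi_k(t,s)x$ is bounded and its distance from $\C(t)$ tends to zero, so it is precompact. The sets $\C(s)$ are separable and the maps are nonexpansive. By a diagonal argument we may therefore assume that these sequences converge for all $s\le t$ in a countable dense set $T_0\subseteq T$ and all $x\in\C(s)$. For arbitrary $s<t$ in $T$, apply \eqref{stab} to $\Phi_k$ with $s',t'\in T_0$ close to $s,t$. Since $d(x,\C(s'))$ is small and $\ell$ is continuous at $s$ and $t$, we find that $\Phi_k(t,s)x$ is a Cauchy sequence.

The limits $\Psi(t,s):\C(s)\to\C(t)$ are nonexpansive, satisfy $\Psi(t,r)\Psi(r,s)=\Psi(t,s)$, and are controlled by $\ell$. Extended by projection, they satisfy \eqref{stab} for times in $T$. Consequently, for $r\in S$ and $x\in\C(r-)$, the limit
\[
 g_r(x):=\lim_{s\uparrow r,\ t\downarrow r,\ s,t\in T}\Psi(t,s)x
\]
exists. It defines a nonexpansive map $\C(r-)\to\C(r)$ with $\|g_r-\Id\|_\infty\le\ell(r)-\ell(r-)$, so \eqref{RSsum} holds.

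Fix $s\in T$ and $x\in\C(s)$. The function $y(t):=\Psi(t,s)x$ extends to a right continuous function on $[s,b[$, which satisfies \eqref{rs1} and, by the definition of $g_r$, also \eqref{rs3}. Passing to the limit in \eqref{basic} for $\C_k$, tested with $\Proj_{\C_k(t_1)}z$, we obtain \eqref{recog} for $t_1,t_2\in T$. Right continuity extends it to all $t_1<t_2$. Lemma \ref{L:recog} gives \eqref{rs2}, and the uniqueness in Theorem \ref{T:RS} shows that $\Psi$ agrees with the flow of $(\C,(g_t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:closure}]
(i)$\Rightarrow$(iii). Pass to a subsequence and define $\ell_k$ and $\ell$ as in the previous proof. Let $s<t$ be continuity points of $\ell$ outside the exceptional countable sets. Consider the solutions driven by $\C_k$ on $[s,t]$ which start from $\Proj_{\C_k(s)}x$, $x\in\C(s)$. By \eqref{basic} and (M2), when parametrized by $\ell_k$ they form a motion of length $\ell_k(t)-\ell_k(s)$. Lemma \ref{L:lsc} gives a motion of length $\ell(t)-\ell(s)$ from $\Id$ to $\Phi(t,s)$ on $\C(s)$.

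Now let $r\in S$, $s\uparrow r$ and $t\downarrow r$. For $x\in\C(r-)$ we have $\Proj_{\C(s)}x\to x$. The control in Theorem \ref{T:RS}, used on $[s,r[$ and on $[r,t]$, gives $\Phi(t,s)x\to g_r(x)$. A second application of Lemma \ref{L:lsc} yields $\Lambda(g_r)\le\ell(r)-\ell(r-)$, and (iii) follows.

(iii)$\Rightarrow$(ii). Set
\[
 \ell(t):=t+\V(\C,]a,t])+2\sum_{r\in S,\,r\le t}\Lambda(g_r),\qquad J:=[\ell(a+),\ell(b-)].
\]
The interior of $J$ is the disjoint union of the intervals $[\ell(t-),\ell(t)]$, $t\in I$. Put $\widehat\C(\ell(t)):=\C(t)$. For $r\in S$, with $A:=\C(r-)$ and $B:=\C(r)$, the interval $[\ell(r-),\ell(r)]$ has length $2\Lambda(g_r)+d_H(A,B)$. We fill it in two steps.

By Lemma \ref{L:lsc} there is a motion of length $\Lambda(g_r)$ from $\Id$ to $g_r$. Its closed convex hulls go from $A$ to $B':=\cco g_r(A)\subseteq B$, and $d_H(B',B)\le\Lambda(g_r)+d_H(A,B)$. We continue with the sets
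\[
 \{z\in B:d(z,B')\le\tau\},\qquad0\le\tau\le\Lambda(g_r)+d_H(A,B).
\]
They go from $B'$ to $B$, are $1$-Lipschitz in $\tau$ by the convexity of $B$, and move no point because they increase. So the flow across $[\ell(r-),\ell(r)]$ is $g_r$.

Place all these sets in one extension $\K$. Since $d_H(\C(s),\C(t-))\le\ell(t-)-\ell(s)$ for $s<t$, the map $\widehat\C$ is $1$-Lipschitz, and it extends to the endpoints of $J$. For $x\in\C(s)$, the function $y(t):=\widehat\Phi(\ell(t),\ell(s))x$ satisfies \eqref{rs1} and \eqref{rs3} by construction, and \eqref{recog} by \eqref{basic}. Lemma \ref{L:recog} and Theorem \ref{T:RS} give $y(t)=\Phi(t,s)x$.

(ii)$\Rightarrow$(i). Prolong $\ell$ by $\ell(b-)$, and set $\ell_k(t):=k\int_t^{t+1/k}\ell$ and $\C_k:=\widehat\C\circ\ell_k$. The functions $\ell_k$ are Lipschitz and nondecreasing, and $\ell_k(t)\downarrow\ell(t)$ for all $t$. Hence $\C_k(t)\to\C(t)$, and $\V(\C_k,I)$ is at most the length of $J$. By \eqref{stab}, $\Phi_k(t,s)x=\widehat\Phi(\ell_k(t),\ell_k(s))x\to\Phi(t,s)x$ for all $s\le t$ and $x\in\C(s)$.

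It remains to prove the last statement. A motion starting from $\Id$ is jointly continuous in $(t,x)$, so the space $\K$ constructed above can be taken separable. Choose increasing finite dimensional subspaces $\H_k$ with dense union in $\H$, and linear isometries $j_k:\K\to\H$ which fix $\H_k$ pointwise. Then $j_k\to\Id$ uniformly on compact subsets of $\H$. The flow of $j_k\C_k$ sends $j_kx$ to $j_k\Phi_k(t,s)x$, so the sets $j_k\C_k$ approximate the process in $\H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:static}]
The last two assertions follow from Lemma \ref{L:lsc}.

Suppose that $\Lambda(g)<\infty$. Take an optimal motion $y$ in an extension $\K_0$ and rescale it to the time interval $[0,1]$, so that $|\dot y|\le\Lambda(g)$. Let $\K:=L^2(0,1;\K_0)$, which contains $\H$ as a space of constant functions, and define
\[
 h(x)(t):=y(t,x),\qquad\nu_0(x)(t):=-(1-t)\dot y(t,x),\qquad\nu_1(x)(t):=-t\dot y(t,x).
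\]
By (M3), both $\nu_i(x)$ are normal to $\Z:=\cco h(X)$ at $h(x)$. The identities
\[
 \varphi(0)=\int_0^1\big(\varphi-(1-t)\dot\varphi\big)\,dt,\qquad\varphi(1)=\int_0^1(\varphi+t\dot\varphi)\,dt,
\]
applied to $\varphi=y(\cdot,x)$ and to $\varphi=|\Delta y|^2$, give \eqref{b0} and \eqref{b1}. Hence $\sigma(g)\le\Lambda(g)$.

Conversely, take a bounce with $|\nu_0|,|\nu_1|\le M$. We may assume that $X$ is finite. We shall write down a path of configurations $z$ and an admissible velocity field $w$ which differs from $\dot z$ by an infinitesimal rigid motion, and then remove the difference.

Let $Q:=\Id-P$, fix $\eta>0$, and let $(e_x)$ be the canonical basis of $\R^X$. We work in $\H\oplus\G$, where $\G:=\H\oplus Q\K\oplus\R^X$. Put $m:=\nu_0$ for $0\le\theta\le\pi/2$ and $m:=-\nu_1$ for $\pi/2<\theta\le\pi$. With $h$ and $m$ evaluated at $x$, define
\begin{align*}
 z(\theta,x)&:=\big(Ph+\cos^2\theta\,Pm;\ \sin\theta\cos\theta\,Pm,\ \sin\theta\,Qh,\ \eta e_x\big),\\
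 w(\theta,x)&:=-2\cos\theta\,\big(\sin\theta\,Pm;\ -\cos\theta\,Pm,\ Qm,\ 0\big).
\end{align*}
We denote the components in $\H$ and $\G$ by the superscripts $1$ and $2$. The path $z$ is continuous and piecewise smooth, with $z^1(0,x)=x$, $z^1(\pi,x)=g(x)$ and $\dot z^1=w^1$. Moreover $|w|\le2M$, and expanding the product gives
\begin{equation}\label{wz}
 \ip{w(\theta,x)}{z(\theta,x')}=-\sin2\theta\,\ip{m(x)}{h(x')}\qquad\forall x,x'\in X.
\end{equation}
Since the $\nu_i$ are normal vectors, it follows that
\begin{equation}\label{wpos}
 \ip{w(\theta,x)}{z(\theta,x')-z(\theta,x)}\ge0 .
\end{equation}
By \eqref{b0} and \eqref{b1},
\begin{align*}
 |\Delta z|^2&=\sin^2\theta\,|\Delta h|^2+\cos^2\theta\,|\Delta P(h+m)|^2+2\eta^2\\
 &=|\Delta h|^2+2\cos^2\theta\,\ip{\Delta m}{\Delta h}+2\eta^2 .
\end{align*}
Differentiating and comparing with \eqref{wz} we get $\ip{\Delta\dot z}{\Delta z}=\ip{\Delta w}{\Delta z}$. So $\rho:=w^2-\dot z^2$ satisfies $\ip{\Delta\rho}{\Delta z^2}=0$.

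Fix $x_0\in X$ and omit $\theta$ from the notation. Thanks to their last component, the vectors $z^2(x)-z^2(x_0)$, $x\ne x_0$, are linearly independent for every $\theta$. Let $\Pi$ be the orthogonal projection of $\G$ onto their span. Let $T$ be the operator on $\G$ which sends them to $\rho(x)-\rho(x_0)$ and vanishes on $\ker\Pi$. Polarizing the relation $\ip{\Delta\rho}{\Delta z^2}=0$ shows that $\Pi T$ is skew-adjoint. Thus $T^*\Pi=-\Pi T$, and $\Omega:=T-T^*-\Pi T$ is skew-adjoint and agrees with $T$ on the range of $\Pi$. With $\beta:=\rho(x_0)-\Omega z^2(x_0)$ we obtain
\[
 \rho(x)=\Omega z^2(x)+\beta\qquad\forall x\in X .
\]
Both $\Omega$ and $\beta$ are bounded and piecewise continuous in $\theta$. Solve $\dot U=U\Omega$, $U(0)=\Id$, and $\dot c=U\beta$, $c(0)=0$. The operators $U(\theta)$ are orthogonal, and
\[
 y:=(z^1,\,Uz^2+c)\qquad\text{satisfies}\qquad\dot y=(w^1,\,Uw^2).
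\]
By \eqref{wpos} these curves satisfy (M3), so they give a motion of length $2\pi M$. It starts at distance $\eta$ from $x$, and it ends at a point whose projection onto $\H$ is $g(x)$ and whose distance from $\H$ is at most $2\pi M+\eta$. By \eqref{proj} we reach $g(x)$ with total length $4\pi M+\eta$. Letting $\eta\to0$ in Lemma \ref{L:lsc} gives $\Lambda(g)\le4\pi M$.
\end{proof}

We turn to the upper bounds. The leapfrog rotation decreases all distances, but it is not a sweeping in general. It becomes one when the graph of the map lies on a suitable quadric.

\begin{Lem}\label{L:leap}
Let $f_0,f_1:X\to\K$ and $c_0,c_1\in\K$. Assume that $|\Delta f_1|\le|\Delta f_0|$, that $|f_0-c_0|^2-|f_1-c_1|^2$ is constant, and that $|f_i-c_i|\le r$ for $i=0,1$. Then there is a motion of length $\pi r+|c_0-c_1|$ from $f_0$ to $f_1$ in the extension $\K\oplus\K$ of $\K$.
\end{Lem}

\begin{proof}
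Let $\varphi,\psi$ take values in orthogonal subspaces, and let $y:=c+\cos\theta\,\varphi+\sin\theta\,\psi$ for $0\le\theta\le\pi/2$. Then $|\dot y|\le\max\{|\varphi|,|\psi|\}$ and
\[
 \ip{\dot y(\theta,x)}{\Delta y}=\tfrac14\sin2\theta\,\Big(|\Delta\varphi|^2-|\Delta\psi|^2-\Delta\big(|\varphi|^2-|\psi|^2\big)\Big).
\]
Hence (M3) holds along each of the moves
\[
 (f_0,0)\longrightarrow(c_0,f_1-c_1)\longrightarrow(c_1,f_1-c_1)\longrightarrow(f_1,0).
\]
Here the first and the third are rotations of the above type about $(c_0,0)$ and $(c_1,0)$. The second is a translation orthogonal to all the differences of the moving points.
\end{proof}

For $g$ as in Theorem \ref{T:upper} we use Minty's variables
\[
 p:=\tfrac12(x+g(x)),\qquad n:=\tfrac12(x-g(x)),\qquad q:=\ip pn=\tfrac14(|x|^2-|g(x)|^2).
\]
They satisfy $|p|^2+|n|^2\le1$, $|q|\le1/4$ and $4\ip{\Delta p}{\Delta n}=|\Delta x|^2-|\Delta g|^2\ge0$. The next lemma reduces the problem to finding an intermediate configuration in which a multiple of $q$ is a linear coordinate.

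\begin{Lem}\label{L:lift}
Let $h$ be a map from $X$ into a Hilbert space, $e$ a unit vector of that space, and $0<\gamma\le1$. Assume that $|h|\le2$ and
\begin{gather}
 \ip he=\gamma q,\qquad|h|^2-|p|^2-|n|^2\ \text{is constant},\label{lift1}\\
 \big|\,|\Delta h|^2-|\Delta p|^2-|\Delta n|^2\,\big|\le2\ip{\Delta p}{\Delta n}.\label{lift2}
\end{gather}
Then $\Lambda(g)\le21/\gamma$.
\end{Lem}

\begin{proof}
We may assume that the space contains $\H$. Since $x=p+n$ and $g=p-n$, condition \eqref{lift2} means $|\Delta g|\le|\Delta h|\le|\Delta x|$. By \eqref{lift1}, the functions $|x|^2-|h+e/\gamma|^2$ and $|h-e/\gamma|^2-|g|^2$ are constant. Apply Lemma \ref{L:leap} from $\Id$ to $h$ and from $h$ to $g$, with $r=3/\gamma$. The total length is $(6\pi+2)/\gamma\le21/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
(a) Let $\zeta:=(p,n)$, $\delta:=\sqrt\eps/4$ and $\gamma:=\sqrt{2\delta}$. Define $h:X\to\H\oplus\H\oplus\R^2$ by
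\[
 h:=\big(p-\delta qn,\ n-\delta qp,\ \gamma q,\ \omega\big),\qquad\omega:=\big(1+2\delta q^2-\delta^2|q\zeta|^2\big)^{1/2}\ge1 .
\]
Then $|h|^2=|\zeta|^2+1$, so \eqref{lift1} holds with $e=(0,0,1,0)$. The product rule for differences gives $\Delta q=\ip{\Delta p}{\bar n}+\ip{\bar p}{\Delta n}$ and
\[
 \ip{\Delta p}{\Delta(qn)}+\ip{\Delta n}{\Delta(qp)}=2\bar q\,\ip{\Delta p}{\Delta n}+(\Delta q)^2 .
\]
Therefore the terms $\pm2\delta(\Delta q)^2$ cancel in $|\Delta h|^2$, and
\begin{equation}\label{cancel}
 |\Delta h|^2-|\Delta\zeta|^2=-4\delta\bar q\,\ip{\Delta p}{\Delta n}+\delta^2|\Delta(q\zeta)|^2+(\Delta\omega)^2 .
\end{equation}
We have $|\Delta q|\le|\Delta\zeta|\le|\Delta x|$, hence $|\Delta(q\zeta)|\le\frac54|\Delta x|$ and
\[
 |\Delta\omega|\le\tfrac12|\Delta(\omega^2)|\le\tfrac12\big(\delta+\tfrac58\delta^2\big)|\Delta x|\le\delta|\Delta x| .
\]
So the modulus of \eqref{cancel} is at most $\delta\ip{\Delta p}{\Delta n}+3\delta^2|\Delta x|^2$. The Lipschitz assumption gives $\ip{\Delta p}{\Delta n}\ge\frac\eps4|\Delta x|^2=4\delta^2|\Delta x|^2$, and \eqref{lift2} follows. Thus $\Lambda(g)\le21\sqrt2\,\eps^{-1/4}\le30\,\eps^{-1/4}$.

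(b) Since $R=\Id-2n/(1-\eps)$ is nonexpansive, we have $|\Delta n|^2\le(1-\eps)\ip{\Delta x}{\Delta n}$, and so
\begin{equation}\label{aver}
 \eps|\Delta n|^2\le\ip{\Delta p}{\Delta n}.
\end{equation}
Let $\gamma:=\sqrt\eps/4$. On $\frac12\Ball$ the radial map $m\mapsto\exp(-|m|^2/2)\,m$ has a symmetric derivative bounded below by $\frac12\Id$, and its image contains $\frac14\Ball$. Hence there is $m:X\to\frac12\Ball$ with
\[
 \exp(-|m|^2/2)\,m=\gamma n,\qquad|\Delta m|\le2\gamma|\Delta n| .
\]
Let $W$ be an isonormal Gaussian process over $\H$, that is, a linear isometry of $\H$ onto a space of centred Gaussian variables in some $L^2(\mathbb P)$. Define
\[
 h:=\big(W(p)\cos W(m),\ W(p)\sin W(m),\ n\big)\in L^2(\mathbb P)\oplus L^2(\mathbb P)\oplus\H,
\]
and $e:=(0,1,0)$. Then $|h|^2=|p|^2+|n|^2$. Gaussian integration by parts gives $\ip he=\exp(-|m|^2/2)\ip pm=\gamma q$. Moreover
\[
 |\Delta h|^2-|\Delta p|^2-|\Delta n|^2=2\,\mathbb E\big[W(p(x))\,W(p(x'))\,(1-\cos W(\Delta m))\big].
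\]
We use $0\le1-\cos t\le t^2/2$, H\"older's inequality and $\mathbb E\,W(v)^4=3|v|^4$. They bound the modulus of the right-hand side by $3|\Delta m|^2\le12\gamma^2|\Delta n|^2\le\eps|\Delta n|^2$. By \eqref{aver}, Lemma \ref{L:lift} applies.

(c) Extend $g$ to a nonexpansive self-map of $[-1,1]$, so that $p$ and $n$ are nondecreasing Lipschitz functions of $x$. Here dots denote derivatives in $x$. Set
\[
 \gamma:=\tfrac18,\qquad\omega:=\big(1-\gamma^2(p^2+n^2+q^2)\big)^{1/2},\qquad\kappa:=\gamma/\omega\le\tfrac14 .
\]
Let $E_1(x),\dots,E_4(x)$ be an orthonormal frame of $\R^4$ solving the skew-symmetric linear system
\begin{gather*}
 \dot E_1=\kappa\dot nE_4,\qquad\dot E_2=\kappa\dot pE_4,\qquad\dot E_3=-\kappa\dot qE_4,\\
 \dot E_4=-\kappa(\dot nE_1+\dot pE_2-\dot qE_3).
\end{gather*}
Put $h:=pE_1+nE_2+E_3$ and $e:=\gamma(nE_1+pE_2-qE_3)+\omega E_4$. Differentiation gives $\dot e=0$ and $\dot h=\dot pE_1+\dot nE_2$. So $e$ is a constant unit vector, and \eqref{lift1} holds.

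For $x<x'$ we have $\Delta h=A+B$, where $A:=\int_x^{x'}\dot pE_1$ and $B:=\int_x^{x'}\dot nE_2$. On $[x,x']$ the oscillations of $E_1$ and $E_2$ are at most $\Delta n/4$ and $\Delta p/4$. Since
\[
 (\Delta p)^2-|A|^2=\tfrac12\int_x^{x'}\!\!\int_x^{x'}|E_1(s)-E_1(t)|^2\,\dot p(s)\dot p(t)\,ds\,dt,
\]
this quantity lies between $0$ and $(\Delta p\,\Delta n)^2/32$. The same is true of $(\Delta n)^2-|B|^2$. Since $E_1\perp E_2$ at each point, $|\ip AB|\le\Delta p\,(\Delta n)^2/4$. As $\Delta p+\Delta n\le2$, these three estimates give \eqref{lift2}, and Lemma \ref{L:lift} concludes the proof.
\end{proof}

The idea of the lower bound is that, by (M3), a point lying in the relative interior of the convex hull of some others cannot move towards any of them. We exhibit two points which must approach each other although both remain nearly trapped in this way.

\begin{proof}[Proof of Theorem \ref{T:lower}]
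Recall that $R(p+n)=p-n$ whenever $n\in\partial f(p)$. Set
\[
 p_k:=-2u_k,\quad n_k:=u_k\quad(k=1,2,3),\qquad p_4:=-8u_3,\quad n_4:=0,
\]
so that
\begin{equation}\label{centroids}
 n_1+n_2+n_3=3n_4,\qquad p_1+p_2+p_4=3p_3 .
\end{equation}
Since $\ip{u_i}{u_k}=-1/2$ for $i\ne k$, we have $n_i\in\partial f(p_k)$ for the eleven pairs $(k,i)$ with $k\ne i$ and $(k,i)\ne(4,3)$. Let $F$ consist of the corresponding points $x_{ki}:=p_k+n_i$ and of
\[
 o:=\tfrac13(x_{14}+x_{24}+x_{34})=0,\qquad o':=\tfrac13(x_{31}+x_{32}+x_{34})=-\tfrac73u_3 .
\]
These two points correspond to the pairs $(0,n_4)$ and $(p_3,\frac13(n_1+n_2+n_4))$ in the graph of $\partial f$. Thus $R(o)=0$, $R(o')=-\frac53u_3$, and
\begin{equation}\label{gap}
 |o-o'|^2-|R(o)-R(o')|^2=\tfrac83 .
\end{equation}

Call a subset of $F$ \emph{rigid} if $R$ is an isometry on it, that is, if $\ip{\Delta p}{\Delta n}=0$ for all its pairs of points. Points with the same $p$, or with the same $n$, form a rigid set. So does every rectangle $\{x_{ki},x_{kj},x_{li},x_{lj}\}\subseteq F$, because the monotonicity of $\partial f$ on its two diagonals forces $\ip{p_k-p_l}{n_i-n_j}=0$.

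Let $\eps\le1$ and $\max_F|g-R|\le\eps$, and consider a motion of length $L$ from $\Id$ to $g$ in any extension. Fix a time $t$, and write $y(x):=y(t,x)$ and $y_{ki}:=y(x_{ki})$. All the constants implied in $O(\cdot)$ below are absolute.

\emph{Step 1.} Distances do not increase along a motion, so $|\Delta g|\le|\Delta y|\le|\Delta x|$. Hence $|\Delta y|^2=|\Delta x|^2+O(\eps)$ on every rigid set. By polarization, for points $x_1,\dots,x_4$ of one rigid set,
\begin{equation}\label{gram}
 \ip{y(x_1)-y(x_2)}{y(x_3)-y(x_4)}=\ip{x_1-x_2}{x_3-x_4}+O(\eps).
\end{equation}
Expanding squared norms, we see that each fixed affine relation within a rigid set is inherited by $y$ up to $O(\eps^{1/2})$. In particular
\begin{equation}\label{means}
\begin{aligned}
 y_{14}+y_{24}+y_{34}&=3y(o)+O(\eps^{1/2}),\\
 y_{31}+y_{32}+y_{34}&=3y(o')+O(\eps^{1/2}).
\end{aligned}
\end{equation}

\emph{Step 2.} For $\{i,k,l\}=\{1,2,3\}$ let $w_i$ be the mean of $y_{ki}-y_{k4}$ and $y_{li}-y_{l4}$. By Step 1, applied to a rectangle, each of these two vectors equals $w_i+O(\eps^{1/2})$. Given $i,j\in\{1,2,3\}$, possibly equal, choose $k\in\{1,2,3\}\setminus\{i,j\}$. Then \eqref{gram} on the rigid set $\{x_{ki},x_{kj},x_{k4}\}$ gives
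\[
 \ip{w_i}{w_j}=\ip{n_i-n_4}{n_j-n_4}+O(\eps^{1/2}).
\]
Summing over $i,j$ and using \eqref{centroids}, we get $|w_1+w_2+w_3|=O(\eps^{1/4})$. Together with \eqref{means} this gives
\begin{equation}\label{trap1}
 \sum_{k\ne4,\ i\ne k}\big(y_{ki}-y(o)\big)=O(\eps^{1/4}).
\end{equation}

Now exchange the roles of $p$ and $n$. For $\{k,i,j\}=\{1,2,4\}$ let $w'_k$ be the mean of $y_{ki}-y_{3i}$ and $y_{kj}-y_{3j}$, which again differ by $O(\eps^{1/2})$. For $k,l\in\{1,2,4\}$, choose $i\in\{1,2,4\}\setminus\{k,l\}$. The rigid set $\{x_{ki},x_{li},x_{3i}\}$ gives $\ip{w'_k}{w'_l}=\ip{p_k-p_3}{p_l-p_3}+O(\eps^{1/2})$. Hence $|w'_1+w'_2+w'_4|=O(\eps^{1/4})$, and
\begin{equation}\label{trap2}
 \sum_{i\ne3,\ k\ne i}\big(y_{ki}-y(o')\big)=O(\eps^{1/4}).
\end{equation}

\emph{Step 3.} For a.e. $t$, take the inner product of \eqref{trap1} with $\dot y(o)$, whose norm is at most $1$. By (M3) the nine terms are nonnegative, so each of them is $O(\eps^{1/4})$. Adding the three terms with $k=3$ and using \eqref{means}, we obtain
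\[
 \ip{\dot y(o)}{y(o')-y(o)}=O(\eps^{1/4}).
\]
In the same way, the three terms of \eqref{trap2} with $i=4$ give $\ip{\dot y(o')}{y(o)-y(o')}=O(\eps^{1/4})$. So the time derivative of $|y(o)-y(o')|^2$ is $O(\eps^{1/4})$. Integrating over $[0,L]$ and using \eqref{gap}, we find
\[
 \tfrac83-C\eps\le C\eps^{1/4}L
\]
with an absolute constant $C$. This proves the theorem.
\end{proof}

\section{Applications}\label{S:appl}

We now test the criterion of Theorem \ref{T:closure} on two mechanical jump laws, and then examine what happens when no hidden variables are allowed.

\subsection{Jumps with restitution}
A point hit by a jumping boundary may rebound into the set instead of stopping on its boundary. Laws of this kind have been used for the Skorokhod problem in \cite{MRST15}. They are always produced by an ordinary sweeping process, even in the perfectly elastic case.

\begin{Thm}
Let $\C\in BV^r(I;\Conv_\H)$, let $S$ be its jump set, and for $t\in S$ let $\kappa_t\in[0,1]$ and
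\[
 g_t(x):=\Proj_{\C(t)}\big((1+\kappa_t)\Proj_{\C(t)}x-\kappa_tx\big),\qquad x\in\C(t-).
\]
Then $\Lambda(g_t)\le(\pi+1)\,d_H(\C(t-),\C(t))$. Consequently $(\C,(g_t))$ is a process with prescribed jumps which satisfies the conditions of Theorem \ref{T:closure}.
\end{Thm}

\begin{proof}
Put $h(x):=\Proj_{\C(t)}x$ and $\nu(x):=x-h(x)$, so that $|\nu|\le d_H(\C(t-),\C(t))$. In $\H\oplus\H$ the curves $y:=(h+\cos\theta\,\nu,\ \sin\theta\,\nu)$, $0\le\theta\le\pi$, have speed $|\nu|$ and satisfy
\[
 \ip{\dot y(\theta,x)}{\Delta y}=-\sin\theta\,\ip{\nu(x)}{\Delta h}\ge0 .
\]
Stop when $\cos\theta=-\kappa_t$. The points are then within $|\nu|$ of $\C(t)$, and \eqref{proj} takes them to $g_t(x)$.
\end{proof}

\subsection{The play operator with sticking jumps}
Suppose that the point is carried rigidly by the moving set at each jump. Condition \eqref{RSsum} is then automatic and each jump has finite cost, but the process need not be a limit of Lipschitz ones with equibounded variation.

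\begin{Thm}
Let $\Z\in\Conv_\H$ be bounded with nonempty interior, and let $u\in BV^r(I;\H)$ have jump set $S$. Set $\C(t):=u(t)-\Z$ and $g_t(x):=x+u(t)-u(t-)$. The conditions of Theorem \ref{T:closure} hold if and only if
\[
 \sum_{t\in S}|u(t)-u(t-)|^{1/2}<\infty .
\]
\end{Thm}

\begin{proof}
There are $\rho,r>0$, independent of $t$, such that $x_0+\rho\Ball\subseteq\C(t-)\subseteq x_0+r\Ball$ for some $x_0$. Write $u(t)-u(t-)=\lambda e$ with $\lambda>0$ and $|e|=1$. Condition (M2), applied to the whole of an optimal motion with $x=x_0$ and $x'=x_0-\rho e$, gives $\rho\lambda\le2\Lambda(g_t)^2$.

Conversely, Lemma \ref{L:leap} gives $\Lambda(g_t)\le\pi r+\lambda$, which settles the finitely many jumps with $\lambda>1$. It also gives a motion $y$ of length $L:=\pi r+1$ from $x$ to $x+e$. For $\lambda\le1$ we use the standard dilation of a convex combination, as in \cite{Gou26}. The curves $(\sqrt{1-\lambda}\,x,\sqrt\lambda\,y(\cdot,x))$ yield a motion of length $\sqrt\lambda L$. Identify $\xi\in\H$ with $(\sqrt{1-\lambda}\,\xi,\sqrt\lambda\,\xi)$. The motion then starts at $x$, and it ends within $\sqrt\lambda L$ of $\H$, at a point whose projection is $x+\lambda e$. By \eqref{proj}, $\Lambda(g_t)\le2L\sqrt\lambda$.
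\end{proof}

\subsection{The need for hidden variables in finite dimension}
For compact moving sets in $\ell^2$, Theorems \ref{T:compact}, \ref{T:closure} and \ref{T:static} describe the limits of Lipschitz processes completely, without enlarging the space. Within a fixed finite dimensional space the class of limits is smaller, and we do not characterize it. The following obstruction holds even without a bound on the variation.

\begin{Prop}
Assume that $\dim\H<\infty$ and that $O\subseteq\H$ is open. Let $\C_k:[0,1]\to\Conv_\H$ be Lipschitz, with $O\subseteq\C_k(0)$, and suppose that $\Phi_k(1,0)\to g$ pointwise on $O$. If $g$ is differentiable at $x\in O$ and $g(x)\ne x$, then $\det\nabla g(x)=0$.
\end{Prop}

\begin{proof}
Take $x=0$, and suppose that the least singular value $\alpha\le1$ of $\nabla g(0)$ is positive. Let $2\rho\Ball\subseteq O$. For large $k$ the origin is moved, so there is a first time $t$ at which the boundary of $\C_k(t)$ touches $\rho\Ball$, say at $\rho e$ with $|e|=1$. Up to that time the points of $\rho\Ball$ are at rest, and $\C_k(t)\subseteq\{z:\ip ze\le\rho\}$.

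The image of $(1+\alpha)\rho e$ under $\Phi_k(t,0)$ lies in this half-space and within $\alpha\rho$ of $\rho e$. Its norm is therefore at most $\rho\sqrt{1+\alpha^2}$, so it is within $\alpha^2\rho/2$ of a point of $\rho\Ball$. We have found two points of $2\rho\Ball$ at distance at least $\alpha\rho$ whose images under $\Phi_k(1,0)$ are at distance at most $\alpha^2\rho/2$. By compactness and nonexpansiveness, $g$ has such a pair too. But differentiability forces the distance of the images to be at least $\alpha^2\rho-o(\rho)$, a contradiction for small $\rho$.
\end{proof}

\end{document}
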